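# The Flow Matching Loss as the Optimal Objective for Wasserstein Sample Quality

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models are trained with a denoising loss that is weighted over noise levels, and the weighting is chosen by experiment. Every monotonic weighting is known to give an ELBO on noise-perturbed data. This does not say which weighting is best, or what the loss implies about the clean samples.

We answer both questions for the Wasserstein-1 distance. Suppose a model is trained to within a factor $1+\rho$ of the smallest possible loss. For every compact data domain and every $\rho\le 1$, the weighting $e^{-\lambda/2}$ of flow matching gives the best worst-case sample error, up to a universal constant, among *all* nonnegative per-example losses and all samplers. The guarantee is dimension-free and needs no smoothness of the data or the network. It is attained by the usual stochastic sampler with a clipped read-out.

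We also show that the flow matching loss is, example by example, the smallest loss that certifies sample quality, and that its weighting is the only optimal monotonic one. Both statements hold up to constant factors.

## 1 Introduction

Diffusion models (Sohl-Dickstein et al., 2015) were first trained on the evidence lower bound (ELBO). Their samples improved when the ELBO was replaced by denoising losses that emphasize other noise levels (Song and Ermon, 2019; Ho et al., 2020). Kingma and Gao (2023) placed these losses in one family, indexed by a weighting $w(\lambda)$ of the log signal-to-noise ratio $\lambda$. They proved that a monotonic weighting gives the ELBO of data augmented with Gaussian noise.

That theorem leaves two questions open. First, its ELBO concerns the noisy intermediate states of the sampler, whereas sample quality concerns the clean output. Second, it treats all monotonic weightings alike, including the plain ELBO, so it cannot explain why some give better samples. It also leaves open whether an objective of an entirely different kind would do better.

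We show that one weighting, $w(\lambda)=e^{-\lambda/2}$, is optimal in a worst-case sense on every data domain at once. It is the weighting of flow matching (Lipman et al., 2023) and of $\mathbf v$-prediction with the cosine schedule (Salimans and Ho, 2022).

The rest of the paper is organized as follows:

- Section 2 describes the model and the sampler.
- Section 3 recalls the weighted loss and explains how to compare arbitrary objectives.
- Section 4 gives the main result: no objective has a better Wasserstein guarantee than flow matching, beyond a universal constant.
- Section 5 shows that flow matching is minimal at every single datapoint, and determines the price of every other monotonic weighting.

### 1.1 Related work

Shi and Titsias (2025) interpret monotonic weightings as improved variational bounds. Gagneux et al. (2026) motivate the flow matching weighting by an inverse-variance argument in a Gaussian model. We know of no earlier result that compares a diffusion objective with all other objectives.

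Most Wasserstein bounds assume a Lipschitz network (Kwon et al., 2022; Benton et al., 2024), and small score error alone does not suffice for standard samplers (Zhou, 2026). The closest predecessor of our upper bound is Oko et al. (2023). They split the sampler into dyadic blocks and charge each block's error to the distance that a clipped sampler can still travel, which grows with the dimension. We keep the dyadic blocks, but the network's own loss takes the place of that distance.

We borrow several other ideas:

- Zadik (2026) and Pathak and Zhivotovskiy (2026) identify Gaussian width with an integrated denoising error. Kornilov et al. (2024) relate the flow matching loss to the optimal transport dual. Lemma 1 is a version of these identities.
- The lower bound uses the trees of Talagrand (1987) and the variation of martingales (Mertens and Zamir, 1977; De Meyer, 1998). Similar arguments characterize regularizers in online learning (Srebro et al., 2011), where scale-weighted entropies also appear (Bubeck et al., 2018).
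- Turning a distinguishing test into a decrease of the loss is familiar from calibration (Błasiok et al., 2023).

## 2 Model

The data $x$ has a law $q$ on a compact set $K\subset\mathbb R^d$ with at least two points. We measure sample quality by
$$W_1(q,p)=\sup_{f\text{ 1-Lipschitz}}\ \mathbb E_qf-\mathbb E_pf ,$$
and call such an $f$ a *critic*. If $x$ is the output of an encoder, as in latent diffusion, distances are those of the latent space. The letters $c,C,C',C_1,\dots$ denote positive universal constants.

### 2.1 Forward process

At log-SNR $\lambda$ the noisy data is $z_\lambda=x+e^{-\lambda/2}\epsilon$, with $\epsilon\sim\mathcal N(0,I)$. Other Gaussian forward processes are rescalings of this one. With $s=e^\lambda$ and $y_s=sz_\lambda$, the whole process is
$$y_s=sx+B_s,$$
where $B$ is a Brownian motion. We take $\lambda_{\min}=-\infty$ and write $T=e^{\lambda_{\max}/2}\in(0,\infty]$.

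A *denoiser* $\hat x$ is a progressively measurable prediction $\hat x_s$ of $x$ from $(y_{s'})_{s'\le s}$. It takes values in a fixed closed ball $\mathcal B\supseteq K$, whose size enters none of our theorems. Ordinary networks use only $y_s$. Given $y_s$, the earlier path is a Brownian bridge independent of $x$. Averaging over this bridge turns any denoiser into an ordinary one without increasing its squared error.

### 2.2 Generative model

The reverse process starts at $y_0=0$ and solves
$$dy_s=\hat x_s\,ds+d\tilde B_s. \tag{1}$$
This is the usual reverse SDE. Its drift is bounded, so it has a unique weak solution. We change only the way the sample is read out.

Let $r_j=2^jT$ for integers $j\le0$. If $T=\infty$, let $r_j=2^j$ for all $j\in\mathbb Z$. Average the predictions over each octave of noise:
$$\bar x_j=\frac2{r_j}\int_{r_j/2}^{r_j}\hat x_{r^2}\,dr .$$
Given a threshold $R>0$, put $b_j=R/r_j$, which is $R$ times the current noise standard deviation. Let $\operatorname{clip}_b$ be the projection onto the centered ball of radius $b$, and define
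$$u_j=u_{j-1}+\operatorname{clip}_{b_j}(\bar x_j-\bar x_{j-1}). \tag{2}$$
The recursion starts from $u_j=\bar x_j$ at any $j$ with $b_j\ge\operatorname{diam}\mathcal B$, and the choice does not matter. The sample is $u_0$, or $\lim_{j\to\infty}u_j$ if $T=\infty$. We call this the *clipped sampler*. If no clipping occurs, it returns the final averaged prediction.

## 3 Training Objectives

### 3.1 The weighted loss

In terms of $x$-prediction, the weighted loss (Kingma et al., 2021; Kingma and Gao, 2023) is
$$\mathcal L_w(\hat x;x)=\frac12\int_0^{T^2}w(\log s)\,\mathbb E\|x-\hat x_s\|^2\,ds .$$
We consider positive measurable $w$ that are bounded on every half-line $[\lambda,\infty)$ and satisfy $\int_{-\infty}^0w(\lambda)e^\lambda d\lambda<\infty$. *Monotonic* means nonincreasing in $\lambda$. For $w=e^{-\lambda/2}$, the substitution $s=r^2$ gives the flow matching loss
$$\mathcal L_{\rm FM}(\hat x;x)=\int_0^T\mathbb E\|x-\hat x_{r^2}\|^2\,dr. \tag{3}$$
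We write $\mathcal L_{\rm FM}(\hat x;q)$ for its mean over $x\sim q$, and $\mathcal L^*_{\rm FM}(q)$ for the minimum of this mean over denoisers.

**Table 1.** Common weightings, from Kingma and Gao (2023). The last column follows from Theorems 1 and 4.

| Loss | $w(\lambda)$ | Monotonic? | Optimal on every domain? |
|---|---|---|---|
| ELBO | $1$ | yes | no |
| $\epsilon$-prediction, cosine schedule | $\operatorname{sech}(\lambda/2)$ | no | no |
| EDM | $\mathcal N(\lambda;2.4,2.4^2)(e^{-\lambda}+0.5^2)$ | no | no |
| Sigmoid | $\operatorname{sigmoid}(k-\lambda)$ | yes | no |
| Flow matching, $\mathbf v$-prediction | $e^{-\lambda/2}$ | yes | **yes** |

### 3.2 General objectives and relative accuracy

An *objective* on $K$ consists of:

- a set $\Theta$ of models;
- a loss $\ell(\theta;x)\in[0,\infty]$, measurable in $x$;
- a sampler, which assigns a distribution $p_\theta$ to each model.

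Put $L(\theta;q)=\mathbb E_q\,\ell(\theta;x)$ and $L^*(q)=\inf_\theta L(\theta;q)$. We assume only that this infimum is finite and attained when $q$ has finite support. The definition covers every weighted loss, the log-loss of a discrete autoregressive model, and nonnegative kernel scores. It places no limit on computation.

Multiplying a loss by a constant changes nothing, so objectives cannot be compared at equal absolute excess loss. We compare them at equal relative excess. Call $\theta$ *$\rho$-accurate* for $q$ if
$$L(\theta;q)\le(1+\rho)L^*(q)<\infty .$$
The guarantee of the objective is its worst sample error at this accuracy:
$$\operatorname{Err}(K,\rho)=\sup\{W_1(q,p_\theta):\ q\text{ is a law on }K,\ \theta\text{ is }\rho\text{-accurate for }q\}.$$
The objective, including its sampler, may be designed with knowledge of $K$ and $\rho$.

## 4 The flow matching loss as the optimal objective

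For a finite set $F$, let $\omega(F)=\mathbb E\max_{v\in F}\langle v,\epsilon\rangle$ be its Gaussian width. Define
$$\Gamma(K,\rho)=\inf_{F\subseteq K\text{ finite}}\Big\{\max_{x\in K}\operatorname{dist}(x,F)+\sqrt\rho\;\omega(F)\Big\}.$$
Our main result is the following.

> **Theorem 1.** Let $K\subset\mathbb R^d$ be compact, $0<\rho\le1$, and $\Gamma=\Gamma(K,\rho)$.
>
> (a) The flow matching loss with $T=1/(\sqrt\rho\,\Gamma)$, used with the clipped sampler at $R=1/\sqrt\rho$, has $\operatorname{Err}(K,\rho)\le35\,\Gamma$.
>
> (b) Every objective on $K$ has $\operatorname{Err}(K,\rho)\ge c\,\Gamma$.

Only the endpoint and the threshold are tuned. The weighting is the same for every domain.

The following heuristic, which the proof does not use, explains the exponent. Suppose that resolving the data at length scale $a_k$ takes $h_k$ nats, which happens near SNR $s_k=h_k/a_k^2$. With weight $w_k$, this scale contributes $w_kh_k$ to the optimal loss. An excess loss $\Delta_k$ there moves samples by about $a_k\sqrt{\Delta_k/w_k}$. The squared error at relative accuracy $\rho$ is therefore about
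$$\rho\,\Big(\sum_kw_kh_k\Big)\Big(\sum_ka_k^2/w_k\Big).$$
This is smallest when $w_k\propto a_k/\sqrt{h_k}=s_k^{-1/2}$. The data enters this rule only through the SNR.

**The upper bound.** In Appendix A we prove a guarantee that holds for every network.

> **Theorem 2.** Fix $T$, $R$ and a denoiser $\hat x$, and let $p$ be the law of the clipped sampler. For every critic $f$ there is a guided denoiser $\hat x^f$, constructed without reference to the data, with the following property. Every $q$ with $\mathcal L:=\mathcal L_{\rm FM}(\hat x;q)<\infty$ satisfies
> $$\mathbb E_qf-\mathbb E_pf\le\frac{6\mathcal L}R+4R\big(\mathcal L-\mathcal L_{\rm FM}(\hat x^f;q)\big)+\sqrt{2\mathcal L/T}. \tag{4}$$
> In particular,
> $$W_1(q,p)\le\frac{6\mathcal L}R+4R\big(\mathcal L-\mathcal L^*_{\rm FM}(q)\big)+\sqrt{2\mathcal L/T}. \tag{5}$$

For $T=\infty$ and positive excess loss, the best $R$ gives
$$W_1\le10\sqrt{\text{loss}\times\text{excess loss}} .$$
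Inequality (4) also applies to models that are far from the Bayes denoiser. For example, take $T=\infty$ and $R=12\mathcal L/\delta$. If a critic separates data from samples by $\delta$, then guidance by that critic lowers the loss by at least $\delta^2/(96\mathcal L)$.

Next we bound the optimal loss (Appendix B).

**Lemma 1.** Let $F\subseteq K$ be finite and $\psi:F\to\mathbb R$. There is a denoiser such that, for all $x\in K$ and $v_0\in F$,
$$\mathcal L_{\rm FM}(\hat x;x)\le2\,\mathbb E\max_{v\in F}\big[\langle v,\epsilon\rangle-\psi(v)\big]+2\psi(v_0)+T\|x-v_0\|^2,$$
with the convention $\infty\cdot0=0$.

Take $\psi=0$ and a set $F$ that covers $K$ within distance $\delta$. Then $\mathcal L^*_{\rm FM}(q)\le2\omega(F)+T\delta^2$. Let $F$ approach the infimum that defines $\Gamma$. For $T=1/(\sqrt\rho\,\Gamma)$ this gives $\mathcal L^*_{\rm FM}(q)\le2\Gamma/\sqrt\rho$. For a $\rho$-accurate denoiser and $R=1/\sqrt\rho$, inequality (5) now yields
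$$W_1(q,p)\le16\sqrt\rho\,\mathcal L^*_{\rm FM}+2\sqrt{\mathcal L^*_{\rm FM}/T}\le(32+2\sqrt2)\,\Gamma .$$
This proves (a).

**The lower bound.** A *random critic* on a finite set $F$ is a random 1-Lipschitz function $f:F\to\mathbb R$ that has finitely many outcomes and satisfies $\mathbb Ef(x)=0$ for every $x$. Write $f_1,\dots,f_N$ for independent copies. In Appendix C we prove two lemmas.

**Lemma 2.** Let $N=\lceil1/\rho\rceil$. For every objective on $K$ and every random critic on a finite set $F\subseteq K$,
$$\mathbb E\max_{x\in F}\sum_{t=1}^Nf_t(x)\le20N\operatorname{Err}(K,\rho).$$

**Lemma 3.** If $N\geq 1$ and $|F|\le e^N$, there is a random critic on a subset $F'\subseteq F$ with
$$\mathbb E\max_{x\in F'}\sum_{t=1}^Nf_t(x)\ge c\sqrt N\,\omega(F).$$

Together they give $\omega(F)\le C\sqrt N\operatorname{Err}$ for every $F\subseteq K$ with $|F|\le e^N$.

Sudakov's inequality states that $\omega(F)\ge c\,\delta\sqrt{\log|F|}$ when $F$ is $\delta$-separated. So if $K$ contains $\lfloor e^N\rfloor$ points that are $\delta$-separated, then $\delta\le C'\operatorname{Err}$.

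Now take any $\delta>C'\operatorname{Err}$ and a maximal $\delta$-separated set $F\subseteq K$. It has fewer than $e^N$ points and covers $K$ within $\delta$. Hence
$$\Gamma\le\delta+C\sqrt{\rho N}\operatorname{Err}.$$
Since $\rho N\le2$, letting $\delta\downarrow C'\operatorname{Err}$ proves (b) and completes the proof of Theorem 1. ∎

The optimal error depends on the geometry of the data and not on the number of pixels. For instance, if $K$ lies in an ellipsoid with semi-axes $a_i$, then $\Gamma\le(\rho\sum_ia_i^2)^{1/2}$. This stays bounded as the resolution grows whenever the axes are square-summable.

## 5 Comparison with other objectives

### 5.1 Minimality at every datapoint

Theorem 1 takes a worst case over distributions. There is also a comparison that holds at each datapoint. Call a loss *certifying* if, for every $R>0$, some sampler satisfies
$$W_1(q,p_\theta)\le\frac{L(\theta;q)}R+R\big(L(\theta;q)-L^*(q)\big) \tag{6}$$
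for all $q$ and $\theta$ with finite loss. Any multiple of a certifying loss by a factor greater than one is again certifying. The question is how small such a loss can be.

> **Theorem 3.** Let $K$ be finite and $T=\infty$. The loss $5\mathcal L_{\rm FM}$ is certifying. If $\ell$ is any certifying loss and $\theta$ is any of its models, then there is a denoiser with
> $$\mathcal L_{\rm FM}(\hat x;x)\le C\,\ell(\theta;x)\qquad\text{for every }x\in K .$$

The proof is in Appendix D. Whatever a model achieves on any certifying loss, some denoiser achieves on the flow matching loss, up to a constant and on all datapoints at once.

### 5.2 The price of other weightings

Define the *price* $A(w)$ as the infimum of the numbers $A$ with the following property. For every dimension, every finite $K$ and every $\rho\le 1$, some endpoint $\lambda_{\max}$ and some sampler give $\mathcal L_w$ the guarantee $\operatorname{Err}(K,\rho)\le A\,\Gamma(K,\rho)$. Put
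$$\tilde w(\lambda)=e^{\lambda/2}w(\lambda),\qquad\kappa(w)=\sup\tilde w\,/\inf\tilde w .$$

> **Theorem 4.** For every weighting and all $\lambda_1,\lambda_2\in\mathbb R$,
> $$c\left(\frac{\inf_{|\lambda-\lambda_1|\le3}\tilde w(\lambda)}{\sup_{|\lambda-\lambda_2|\le3}\tilde w(\lambda)}\right)^{1/2}\le A(w)\le35\sqrt{\kappa(w)} .$$
> If $w$ is monotonic, then $c'\sqrt{\kappa(w)}\le A(w)\le35\sqrt{\kappa(w)}$.

The proof is in Appendix E. A monotonic weighting therefore has finite price exactly when it lies between two multiples of $e^{-\lambda/2}$. The first four weightings in Table 1 have infinite price. For the ELBO, the proof gives a domain with structure at two log-SNRs $\lambda_1>\lambda_2$ on which it loses a factor of order $e^{(\lambda_1-\lambda_2)/4}$, however the endpoint and the sampler are chosen.

## 6 Conclusion and Discussion

The ELBO interpretation applies equally to all monotonic weightings. Requiring a guarantee on the clean samples singles out one of them. With the weighting $e^{-\lambda/2}$, the denoising loss controls the Wasserstein error of any network. Up to a constant, no per-example loss controls it better.

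A gain by more than a constant must therefore come from outside this setting. It could use a different metric, a loss that couples several examples, or knowledge of where a particular architecture makes its errors. Natural next questions are which weighting is optimal for a perceptual distance that saturates, and whether a deterministic sampler can attain the same guarantee.

## A Proof of Theorem 2

Let $Q$ be the joint law of $x\sim q$ and the forward path, and let $P$ be the law of (1). Let $\mathcal F_s$ be generated by the path up to time $s$. Both drifts are bounded. By Girsanov's theorem, $Q$ and $P$ are equivalent on each $\mathcal F_s$, and their likelihood ratio has all moments.

Put
$$s_j=r_j^2,\qquad\xi_j=\bar x_j-\bar x_{j-1},\qquad g_j=f(u_j)-f(u_{j-1}).$$
Then $g_j$ is $\mathcal F_{s_j}$-measurable and $|g_j|\le\min(\|\xi_j\|,b_j)$.

### A.1 Size of the increments

Let $e_j=\mathbb E_Q\|x-\bar x_j\|^2$. Jensen's inequality and (3) give $\sum_jr_je_j\le2\mathcal L$, and therefore $\sum_jr_je_{j-1}\le4\mathcal L$. By Minkowski's inequality,
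$$\sum_jr_j\,\mathbb E_Q\|\xi_j\|^2\le(\sqrt2+2)^2\mathcal L\le12\mathcal L. \tag{7}$$

### A.2 Guidance for one octave

The $P$-martingale
$$M_s=\mathbb E_P\big[1+g_j/(2b_j)\,\big|\,\mathcal F_s\big]$$
takes values in $[\frac12,\frac32]$. The martingale representation property is preserved by Girsanov's transformation. So we can write
$$dM_s=M_s\langle h^j_s,\ dy_s-\hat x_s\,ds\rangle,$$
where $h^j_s=0$ for $s>s_j$. The guidance term $h^j$ does not depend on $q$.

Since $M$ is bounded and $M\ge\frac12$, the variable $\int\|h^j_s\|^2ds$ has all moments under $P$. It is therefore integrable under $Q$. Under $Q$ we have $dy_s=x\,ds+dB_s$, so Itô's formula gives
$$G_j:=\mathbb E_Q\log\frac{M_{s_j}}{M_0}=\frac12\int_0^{s_j}\mathbb E_Q\Big[\|x-\hat x_s\|^2-\|x-\hat x_s-h^j_s\|^2\Big]ds. \tag{8}$$
For $|t|\le\frac12$ we have $t-t^2\le\log(1+t)\le t$. Apply the lower bound to $M_{s_j}$ and the upper bound to $M_0=1+\mathbb E_Pg_j/(2b_j)$. This yields
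$$\mathbb E_Qg_j-\mathbb E_Pg_j\le\frac{\mathbb E_Qg_j^2}{2b_j}+2b_jG_j. \tag{9}$$
The second moment here is taken under the forward process. This is why we need no assumption on the network away from the data.

### A.3 Summing over octaves

For $k<J$,
$$\mathbb E_qf-\mathbb E_Pf(u_J)=\mathbb E_Q[f(x)-f(u_J)]+(\mathbb E_Q-\mathbb E_P)f(u_k)+\sum_{k<j\le J}(\mathbb E_Q-\mathbb E_P)g_j .$$
By (2), the first term is at most
$$\sqrt{e_J}+\sum_j\mathbb E_Q(\|\xi_j\|-b_j)_+,\qquad\text{where } e_J\le2\mathcal L/r_J .$$
The second term tends to zero as $k\to-\infty$. Indeed $u_k\in\mathcal B$ for very negative $k$, and the relative entropy of $Q$ and $P$ on $\mathcal F_{s_k}$ is at most $s_k(\operatorname{diam}\mathcal B)^2/2$.

For the third term use (9). For all $t\ge0$,
$$(t-b)_++\frac{\min(t,b)^2}{2b}\le\frac{t^2}{2b}.$$
So by (7), the clipping errors and the second moments together contribute at most
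$$\sum_j\frac{\mathbb E_Q\|\xi_j\|^2}{2b_j}\le\frac{6\mathcal L}R .$$
Take $J=0$ if $T<\infty$. Otherwise let $J\to\infty$, noting that $u_J$ converges uniformly because $\sum_{j\ge0}b_j<\infty$. In both cases,
$$\mathbb E_qf-\mathbb E_pf\le\sqrt{2\mathcal L/T}+\frac{6\mathcal L}R+\sum_j2b_jG_j. \tag{10}$$
The series is well defined. By (8), it is the difference of two nonnegative series, and the first of these is at most $4R\mathcal L$ by the bound on $\sum_j\pi_j$ below.

### A.4 Merging the guidance terms

Define
$$\pi_j(s)=\frac{\sqrt s}{2r_j}\,\mathbf 1\{s\le s_j\}.$$
The $r_j$ are dyadic, so $\sum_j\pi_j(s)\le1$. Also $b_j\mathbf 1\{s\le s_j\}=2R\,s^{-1/2}\pi_j(s)$.

Let $h_s=\sum_j\pi_j(s)h^j_s$ where this series converges absolutely, and $h_s=0$ elsewhere. Let $\hat x^f$ be the projection of $\hat x+h$ onto $\mathcal B$. By convexity,
$$\|x-\hat x^f_s\|^2\le\sum_j\pi_j\|x-\hat x_s-h^j_s\|^2+\Big(1-\sum_j\pi_j\Big)\|x-\hat x_s\|^2 .$$
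(If the series for $h_s$ does not converge absolutely, the right side is infinite.) Multiply by $2Rs^{-1/2}$, take expectations, and integrate over $s$. By (8),
$$\sum_j2b_jG_j\le4R\big(\mathcal L-\mathcal L_{\rm FM}(\hat x^f;q)\big).$$
With (10), this is (4). Taking the supremum over $f$ gives (5). ∎

### A.5 Sampling in finitely many steps

Take a grid in $\lambda$ with spacing $\delta$ and a uniformly random shift, and hold the prediction fixed between grid points. This is again a denoiser. For it, (1) reduces to the ancestral update
$$y_{s'}=y_s+(s'-s)\hat x_s+\sqrt{s'-s}\,\epsilon .$$
The prediction used at level $\lambda$ comes from level $\lambda-U$, with $U$ uniform on $[0,\delta]$. So the expected loss is at most $e^{\delta/2}\mathcal L$. Using a constant prediction below a finite $\lambda_{\min}$ adds at most $e^{\lambda_{\min}/2}(\operatorname{diam}\mathcal B)^2$. Steps of size $\delta=\rho$ thus cost only $O(\rho)$ in relative accuracy.

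## B Proof of Lemma 1

At SNR $s=r^2$, write $y_s/r=rx+\epsilon$. Let $\hat x_{r^2}$ maximize
$$\langle v,y_s/r\rangle-\tfrac r2\|v\|^2-\psi(v)$$
over $v\in F$. The loss depends only on the law of $y_s$ at each $s$, so we may use the same $\epsilon$ for all $r$. The same point $\hat x_{r^2}$ attains the maximum in
$$\Phi(r)=\max_{v\in F}\Big[\langle v,\epsilon\rangle-\tfrac r2\|v-x\|^2-\psi(v)\Big].$$
The function $\Phi$ is piecewise linear, with $\Phi'(r)=-\frac12\|\hat x_{r^2}-x\|^2$ almost everywhere. For finite $T$,
$$\frac12\int_0^T\|\hat x_{r^2}-x\|^2dr=\Phi(0)-\Phi(T)\le\Phi(0)-\langle v_0,\epsilon\rangle+\tfrac T2\|v_0-x\|^2+\psi(v_0).$$
Take expectations. The case $T=\infty$ follows by monotone convergence. ∎

## C Proof of the lower bound

### C.1 Two facts about martingales

**Critics force variation.** Let $X\in F$ be any function of $f_1,\dots,f_N$, and let $\mu_t$ be its conditional law given $f_1,\dots,f_t$. Then $(\mu_t)$ is a martingale of distributions. The critic $f_t$ is centered and independent of $\mu_{t-1}$, so
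$$\mathbb Ef_t(X)=\mathbb E\int f_t\,d(\mu_t-\mu_{t-1}).$$
Therefore
$$\mathbb E\sum_{t=1}^Nf_t(X)\le\sum_{t=1}^N\mathbb E\,W_1(\mu_{t-1},\mu_t). \tag{11}$$

**Excess losses telescope.** Let $(q_t)$ be a martingale of distributions on $F$ with finitely many outcomes and deterministic $q_0$. Let $\theta_t$ minimize $L(\cdot\,;q_t)$, and put
$$D_t=L(\theta_{t-1};q_t)-L^*(q_t)\ge0 .$$
The loss is linear in the distribution, so $\mathbb EL(\theta_{t-1};q_t)=\mathbb EL^*(q_{t-1})$. Since $L^*\ge0$,
$$\mathbb EL^*(q_t)\le L^*(q_0)\qquad\text{and}\qquad\sum_t\mathbb ED_t\le L^*(q_0). \tag{12}$$

### C.2 Proof of Lemma 2

Let $H$ be the supremum of $L^*$ over laws on $F$. It is finite, because an optimal model for the uniform law has finite loss at every point of $F$. Choose $\nu$ with $L^*(\nu)\ge H/2$. The function $L^*$ is concave and nonnegative, so for every law $\mu$ on $F$,
$$L^*\big(\tfrac12\nu+\tfrac12\mu\big)\ge H/4. \tag{13}$$
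Let $X$ maximize $\sum_tf_t(x)$, and apply C.1 to $q_t=\frac12\nu+\frac12\mu_t$.

For $\beta\in[0,1]$ put $q^\beta=(1-\beta)q_{t-1}+\beta q_t$. By concavity of $L^*$, the excess loss of $\theta_{t-1}$ on $q^\beta$ is at most $\beta D_t$. Choose
$$\beta=\min\{1,\ \rho H/(4D_t)\},$$
with $\beta=1$ if $D_t=0$. By (13), $\theta_{t-1}$ is $\rho$-accurate for $q^\beta$. It is also $\rho$-accurate for $q_{t-1}$. Both laws are then within $\operatorname{Err}$ of $p_{\theta_{t-1}}$, so
$$\beta\,W_1(q_{t-1},q_t)=W_1(q_{t-1},q^\beta)\le2\operatorname{Err}.$$
If $H>0$, it follows that
$$W_1(\mu_{t-1},\mu_t)=2W_1(q_{t-1},q_t)\le4\operatorname{Err}\Big(1+\frac{4D_t}{\rho H}\Big).$$
If $H=0$, then $D_t=0$ almost surely by (12), and the last fraction can be dropped. By (11) and (12),
$$\mathbb E\max_x\sum_tf_t(x)\le4\operatorname{Err}\,(N+4/\rho)\le20N\operatorname{Err}.\qquad∎$$

### C.3 Proof of Lemma 3

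The case $|F|=1$ is trivial. Otherwise we use the tree form of the majorizing measure theorem (Talagrand, 1987; Talagrand, 2021, Section 3.1). See also Borst et al. (2021, Definition 1.3 and Theorems 1.1 and 1.3), with packing parameter $1/20$ and single-child nodes removed.

**Tree theorem.** For every finite $F\subset\mathbb R^d$ there is a rooted tree whose leaves form a subset $F'\subseteq F$. Each internal node $v$ has $m_v\ge2$ children and a scale $a_v>0$, and:

1. leaves below different children of $v$ are at distance at least $a_v$;
2. $a_{v'}\le a_v/2$ for each internal child $v'$ of $v$;
3. along every root-to-leaf path, $\sum_va_v\sqrt{\log m_v}\ge c\,\omega(F)$.

Attach an independent uniform sign $\zeta_{v'}$ to each node $v'$ other than the root. For a leaf $x$, define
$$f(x)=\frac14\sum_{v\to v'}a_v\zeta_{v'},$$
where the sum runs over the edges from the root to $x$. If the paths to $x$ and $x'$ split at $v$, then properties 1 and 2 give
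$$|f(x)-f(x')|\le\tfrac14(2a_v+2a_v)\le\|x-x'\| .$$
So $f$ is a random critic on $F'$.

With $N$ copies of $f$, each node $v'$ carries an independent simple random walk $S_{v'}$ of length $N$. Descend from the root, always moving to the child with the largest $S_{v'}$. The walks at the children of the current node are independent of all earlier choices.

By the standard lower bound on binomial tails, the expected maximum of $m$ such walks is at least $c\sqrt{N\log m}$ when $2\le m\le e^N$. The leaf $X$ that we reach therefore satisfies
$$\mathbb E\sum_tf_t(X)\ge c\sqrt N\;\mathbb E\sum_{v\text{ on the path}}a_v\sqrt{\log m_v}\ge c'\sqrt N\,\omega(F).\qquad∎$$

## D Proof of Theorem 3

Applying (5) with threshold $6R/5$ shows that $5\mathcal L_{\rm FM}$ is certifying.

Now let $\ell$ be certifying, fix $\theta$, and put $\phi(x)=\ell(\theta;x)$. Discard the points where $\phi$ is infinite, since there is nothing to prove at them. Let $x_0$ minimize $\phi$, with value $\phi_0$.

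**A bound for all random critics.** Take a random critic on a set $F$. Let $X$ maximize $\sum_{t\le N}f_t(x)-3\sqrt N\phi(x)$, and apply C.1 with $q_t=\mu_t$. Use (6) with $R=\sqrt N$ and the model $\theta_{t-1}$, once for $\mu_{t-1}$ and once for $\mu_t$:
$$W_1(\mu_{t-1},\mu_t)\le\frac{L^*(\mu_{t-1})+L(\theta_{t-1};\mu_t)}{\sqrt N}+\sqrt ND_t .$$
By (11) and (12),
$$\mathbb E\sum_tf_t(X)\le3\sqrt NL^*(\mu_0)\le3\sqrt N\,\mathbb E\phi(X).$$
That is,
$$\mathbb E\max_{x\in F}\Big[N^{-1/2}\sum_tf_t(x)-3\phi(x)\Big]\le0. \tag{14}$$

We draw two consequences. First, Lemma 3 with large $N$ gives
$$\omega(\{\phi\le t\})\le C_1t\qquad\text{for all }t\ge\phi_0. \tag{15}$$
In particular $\|x-x_0\|\le\sqrt{2\pi}\,C_1\phi(x)$ for every $x$.

Second, take $F=\{x_0,x\}$, with $f(x_0)=0$ and $f(x)=\pm\|x-x_0\|$. Let $N\to\infty$ in (14). With $Z\sim\mathcal N(0,1)$, the central limit theorem gives
$$\mathbb E\big(\|x-x_0\|Z-3\phi(x)\big)_+\le3\phi_0. \tag{16}$$

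**A Gaussian bound.** For each nonempty shell
$$A_k=\{x:2^{k-1}<\|x-x_0\|\le2^k\},$$
write $\min_{A_k}\phi=2^k\tau_k$. By (15), $\tau_k$ is bounded below by a universal constant. Applying (16) at the minimizer in $A_k$ gives
$$3\phi_0\ge2^{k-1}\Pr(Z\ge6\tau_k+1)\ge2^ke^{-C_2\tau_k^2}. \tag{17}$$

Split $A_k$ into the cells on which $2^{k+l}\tau_k\le\phi<2^{k+l+1}\tau_k$, for $l\ge0$. For each nonempty cell, let $Z_{k,l}$ be the maximum of $\langle x-x_0,\epsilon\rangle$ over the cell. By (15), its mean is at most $2C_12^{k+l}\tau_k$. It is also a $2^k$-Lipschitz function of $\epsilon$.

Put $C_4=2C_1+C_3$, where $C_3$ is a large constant with $C_3^2\ge4C_2$. Gaussian concentration gives
$$\sum_l\mathbb E\big(Z_{k,l}-C_42^{k+l}\tau_k\big)_+\le\sqrt{\tfrac\pi2}\,2^k\sum_le^{-C_3^24^l\tau_k^2/2}\le3\cdot2^ke^{-2C_2\tau_k^2}.$$
By (17), the right side is at most $3\cdot2^k\min\{1,(3\phi_0/2^k)^2\}$. Summing over $k$,
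$$\mathbb E\max_x\big[\langle x-x_0,\epsilon\rangle-C_4\phi(x)\big]\le36\phi_0 .$$

Finally, apply Lemma 1 with $\psi=C_4\phi$ and $v_0=x$:
$$\mathcal L_{\rm FM}(\hat x;x)\le72\phi_0+2C_4\phi(x)\le(72+2C_4)\phi(x).\qquad∎$$

## E Proof of Theorem 4

### E.1 Upper bound

Let $\kappa=\kappa(w)<\infty$. Both the optimal loss and the excess loss are integrals of nonnegative quantities against the weighting. So a denoiser that is $\rho$-accurate for $\mathcal L_w$ is $\kappa\rho$-accurate for $\mathcal L_{\rm FM}$ with the same endpoint.

If $\kappa\rho\le1$, Theorem 1 gives error at most $35\Gamma(K,\kappa\rho)\le35\sqrt\kappa\,\Gamma(K,\rho)$. If $\kappa\rho>1$, then
$$\sqrt\kappa\,\Gamma(K,\rho)\ge\Gamma(K,1)\ge\operatorname{diam}K/\sqrt{2\pi},$$
and it suffices to output a fixed point of $K$.

### E.2 A domain with two scales

In the rest of this appendix we write $w$ as a function of $s$, and put $V(s)=\int_0^sw$. Fix $s_k=e^{\lambda_k}$ for $k=1,2$, and let $n\to\infty$.

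Let $K_k$ consist of $m_k=2\lceil e^{n\sqrt{s_k}}/2\rceil$ vectors of squared norm $a_k^2=n/\sqrt{s_k}$, with all vectors in $K_1\cup K_2$ mutually orthogonal. Let $K=\{0\}\cup K_1\cup K_2$. For large $n$,
$$\omega(K)\le\sum_ka_k\sqrt{2\log(m_k+1)}\le3n,\qquad\text{so}\qquad\Gamma(K,\rho)\le3n\sqrt\rho .$$

Let $q_0$ give mass $\frac13$ to the origin and spread mass $\frac13$ uniformly over each $K_k$. Let $\chi_k$ equal $+1$ and $-1$ on the two halves of $K_k$, and $0$ elsewhere. Under $q_0$, put
$$\gamma_k(s)=\mathbb E\,\|\operatorname{Cov}(x,\chi_k\mid y_s)\|^2 .$$
We need three estimates. Write $a=\max(a_1,a_2)$, so that $a^2=O(n)$.

**All SNRs.** The martingale $\mathbb E[\chi_k\mid y_s]$ has diffusion coefficient $\operatorname{Cov}(x,\chi_k\mid y_s)$. Hence $\int_0^\infty\gamma_k\le1$.

**Low SNR.** Let $s\le s_k/2$ and put $\varepsilon_k=e^{-n\sqrt{s_k}/2}$. Under pure noise, the likelihood ratios $\Lambda_v=e^{\langle v,y_s\rangle-sa_k^2/2}$ for $v\in K_k$ are independent. They have mean one and second moment at most $m_k\varepsilon_k$.

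Because of the atom at the origin, the density of $y_s$ relative to pure noise is at least $\frac13$. Thus, for any function $\varphi$,
$$\mathbb E\big\|\mathbb E[\varphi(x)\mid y_s]\big\|^2\le3\,\mathbb E_{\rm noise}\Big\|\sum_vq_0(v)\varphi(v)\Lambda_v\Big\|^2 .$$
The right side is at most $\varepsilon_k/3$ for $\varphi=\chi_k$. It is at most $a_k^2\varepsilon_k/3$ for $\varphi=x\chi_k$ and for $\varphi=x\chi_k^2$, the projection of $x$ onto the span of $K_k$. For large $n$ it follows that
$$\gamma_k(s)\le2a^2\varepsilon_k,\qquad\operatorname{mmse}(s)\ge\frac{a_k^2}3(1-\varepsilon_k)\ge\frac{a_k^2}4. \tag{18}$$

**High SNR.** Let $s\ge16s_k$. For each $v\in K_k$, test whether $\langle v,y_s\rangle>sa_k^2/2$. These tests determine $\chi_k(x)$, except with probability at most $m_ke^{-sa_k^2/8}\le2e^{-sa_k^2/16}$. Hence
$$\gamma_k(s)\le a^2\,\mathbb E\operatorname{Var}(\chi_k\mid y_s)\le8a^2e^{-sa_k^2/16}. \tag{19}$$

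### E.3 Lower bound

Fix a finite $A>A(w)$, and take $\rho$ so small that $3An\sqrt\rho<\min_ka_k/10$. Some endpoint $S=T^2$ and some sampler then achieve $\operatorname{Err}\le3An\sqrt\rho$. Let $L_0$ be the optimal weighted loss for $q_0$, and put $J_k=\int_0^Sw\gamma_k\,ds$.

For $0\le\eta\le\frac12$, consider $q_\pm=(1\pm\eta\chi_k)q_0$. By symmetry, the Bayes denoiser of $q_0$ has loss $L_0$ on both. By Bayes' rule, the posterior means under $q_\pm$ and $q_0$ differ by
$$\frac{\pm\eta\operatorname{Cov}(x,\chi_k\mid y_s)}{1\pm\eta\,\mathbb E[\chi_k\mid y_s]} .$$
The denominator is also the density ratio of $y_s$ under the two laws. So the excess loss of this denoiser on $q_\pm$ is at most $\eta^2J_k$.

The denoiser is therefore $\rho$-accurate for both $q_+$ and $q_-$ whenever $\eta^2J_k\le\rho L_0/2$. In that case
$$\operatorname{Err}\ge\tfrac12W_1(q_+,q_-)=\frac{\sqrt2\,\eta a_k}6\ge\frac{\eta a_k}5 .$$
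Our choice of $\rho$ excludes $\eta=\frac12$. So $J_k>0$, and we may take $\eta^2=\rho L_0/(2J_k)$. This gives
$$L_0\le450A^2n\sqrt{s_k}\,J_k .$$
By (18), we also have $L_0\ge nV(\min(S,s_1/2))/(8\sqrt{s_1})$. Hence, for $k=1,2$,
$$\frac{V(\min(S,s_1/2))}{\sqrt{s_1}}\le3600A^2\sqrt{s_k}\,J_k. \tag{20}$$

If $S\le s_1/2$, then (18) gives $J_1\le2a^2\varepsilon_1V(S)$. This contradicts (20) with $k=1$ once $n$ is large. So $S>s_1/2$.

The three estimates of E.2 give $J_2\le\sup_{[s_2/2,\,16s_2]}w+o(1)$. Letting $n\to\infty$ in (20) with $k=2$,
$$\frac{V(s_1/2)}{\sqrt{s_1}}\le3600A^2\sqrt{s_2}\sup_{[s_2/2,\,16s_2]}w .$$
Integrating over $[s_1/4,s_1/2]$ shows that the left side is at least $0.4\inf_{|\lambda-\lambda_1|\le3}\tilde w$. The right side is at most $3600\sqrt2\,A^2\sup_{|\lambda-\lambda_2|\le3}\tilde w$. This proves the general lower bound.

If $w$ is monotonic, the infimum is at least $e^{-3}\tilde w(\lambda_1+3)$ and the supremum is at most $e^3\tilde w(\lambda_2-3)$. Optimizing over $\lambda_1$ and $\lambda_2$ gives $A(w)\ge c'\sqrt{\kappa(w)}$. ∎

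## F Limitations

Our notion of optimality is specific. It uses $W_1$, equal relative accuracy, and a worst case over distributions and model errors, and it holds up to constants. It does not rank weightings for one architecture on one dataset. In particular, it does not conflict with the somewhat better FID that Kingma and Gao obtained with sigmoid weightings. Theorem 4 allows the endpoint to be tuned but keeps the weighting fixed.

The guarantee is informative only when $\Gamma(K,\rho)$ is small compared with the diameter of $K$. For rich domains this requires small $\rho$, and Theorem 1(b) shows that no per-example loss avoids this requirement.

We prove nothing about deterministic or unclipped samplers, or about the covariance term of FID. The denoiser in Theorem 3 need not be efficiently computable. We report no experiments.
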